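# Hypothesis Testing in High-Dimensional Regression with Unknown Design Covariance: Minimax Power and the Value of Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tests for one coefficient of an $s$-sparse linear model with $p$ Gaussian covariates, whose covariance is well conditioned but unknown. The data consist of $n$ labeled and $N\ge0$ unlabeled examples, and we write $m=n+N$. When the covariance is known, the debiased Lasso detects coefficients of order $n^{-1/2}$. We determine what remains possible when it must be learned from the $m$ feature vectors.

First, we compute the exact limit of the minimax power at the scale $n^{-1/2}$, for $n\gg s\log(ep/s)$. As soon as $s\ge m^{1/2+c}$, it is the power of a $z$-test based on $n(1-p/m)_+$ observations. Without unlabeled data, sparsity in this range is therefore of no use at this scale: least squares is minimax if $\lim p/n<1$, and otherwise no test has nontrivial power.

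Second, we find the smallest detectable coefficient, up to a factor $n^{o(1)}$, for all polynomially related $n,N,p,s$. For $s\le n$ it equals
$$n^{-1/2}\max\big\{1,\ \min\{s/\sqrt m,\ s^{(1-\omega)/2}\}\big\},$$
where $\omega\in[0,1]$ is an explicit function of $\lim p/m$ and of the condition number. Thus about $\min(s^2,p)$ feature vectors are necessary and sufficient for the parametric rate, with a sharp transition at $m=p$.

Both results rest on a prior under which a sparse coefficient vector, drawn before the design, imitates a dense vector chosen after seeing the design.

## 1 Introduction

In the semi-supervised Gaussian design model, we observe independent feature vectors $x_1,\dots,x_m\sim\mathsf N(0,\Sigma)$ in $\mathbb R^p$. The first $n$ of them come with responses
$$y_i=\langle\theta,x_i\rangle+w_i,\qquad w_i\sim\mathsf N(0,1),\tag{1}$$
and the other $N=m-n$ are unlabeled. The noise is independent of the features, and $N=0$ is ordinary regression. Let $X\in\mathbb R^{m\times p}$ be the full design and $X_L$ its labeled rows, so that $y=X_L\theta+w$. The vector $\theta$ has at most $s$ nonzero entries. We wish to test
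$$H_0:\ \theta_1=0\qquad\text{against}\qquad|\theta_1|\ge\mu .$$

Javanmard and Montanari [1] showed that, for $\Sigma=I$, a debiased Lasso succeeds with $\mu$ of order $n^{-1/2}$ and $n$ of order $s\log(p/s)$. Their procedure for general $\Sigma$ takes $\Sigma$ as an input, as do its later rigorous analyses at this sample size [5, 6, 7]. They observed that $N\gg p$ unlabeled examples would supply this input, and left the cost of estimating it open. This leads to the following question.

> **Q:** *Suppose that $\Sigma$ is only known to be well conditioned. How many unlabeled examples are needed to detect a coefficient of order $n^{-1/2}$, and what is the best possible power? With fewer of them, what is the smallest coefficient that can be detected?*

Two situations are easy.

- If $m>p$, we can regress the first covariate on the others by least squares, using all $m$ rows, and debias with the residual. This removes the bias at any sparsity, but multiplies the variance by $(1-p/m)^{-1}$.
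- If $s\log p\ll\sqrt m$, an approximate residual suffices, and the variance is not inflated.

It is not evident that these are the only options. Since $\theta$ is fixed before $X$ is drawn, the errors made in estimating $\Sigma$ might average out over the support of $\theta$. Averaging of this kind is what makes the known-covariance theory work beyond $s=\sqrt n$. We prove that, up to factors $n^{o(1)}$ in the sparsity, there is no third way to reach the scale $n^{-1/2}$, and that the factor $1-p/m$ cannot be improved.

The results are organized as follows.

**Section 2: Upper bound on the minimax power.** We bound the power of every test in terms of a rational approximation problem (Theorem 2.4). This bound yields all our impossibility results.

**Section 3: Hypothesis testing at the parametric scale.** We give a test that attains the bound, and so obtain the exact minimax power (Theorem 3.1). In the proportional regime of [1], coefficients of order $n^{-1/2}$ can be detected if and only if $\lim(n+N)/p>1$, however small the fraction of nonzero coefficients is (Corollary 3.2).

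**Section 4: Hypothesis testing with few feature vectors.** We determine the exponent of the detection threshold for all $n,N,p,s$ (Theorem 4.2). When $p/m\to\gamma\in(1,\infty)$ there are three sparsity regimes. In the last one, higher-order debiasing improves polynomially on the usual rate of the debiased Lasso.

Section 5 discusses consequences and limitations. Proofs are in Section 6 and the appendices.

### 1.1 Further related work

Debiasing with unknown covariance was developed in [2, 3, 4], for $s\log p\ll\sqrt n$. For $N=0$, Cai and Guo [8] proved that $n^{-1/2}+s\log p/n$ is the optimal rate when $s\le p^{1/2-c}$; see also [5] and, for general loadings, [9]. Theorem 4.2 recovers their rate only up to $n^{o(1)}$. Our main interest is in $s\gg\sqrt p$, where the usual comparison of a sparse mixture with a single distribution fails.

Sufficient conditions involving $\sqrt{n+N}$ appear in work on semi-supervised debiasing, for instance [10]. When $m>p$, exact tests can be obtained by conditioning on a sufficient statistic for $\Sigma$ [11, 12], and the factor $1-p/m$ already appears in the power calculations of [12]. The test in Section 3 is a simple combination of these ideas with [4]. What is new there is that no test does better.

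Without sparsity and with $N=0$, Verzelen and Gassiat [13] proved lower bounds for unknown $\Sigma$ by matching spectral moments. Kong and Valiant [14] combined U-statistics with polynomial approximation of $\Sigma^{-1}$; see also [15, 16, 18]. For $p/n\to\gamma>1$, Lu [17] showed that the minimax rate for a linear functional is a power of $n$ whose exponent is given by a harmonic measure. This is the closest earlier result. It corresponds to the corner $s=p$, $N=0$ of Theorem 4.2, for which we claim no novelty. The estimator in Section 4 follows the approach of [14, 17], after a Lasso step.

Our prior uses two classical devices. One is to cancel the determinant in the Gaussian likelihood by the prior density, as in Kiefer and Schwartz [19]. The other is to compare Gaussian mixtures through their moments, as in [20].

### 1.2 Notations

We write $X=(\tilde x,Z)$, where $\tilde x\in\mathbb R^m$ is the first column, and set $d=p-1$ and $M=ZZ^{\mathsf T}/m$. A subscript $L$ denotes restriction to labeled rows. The conditional variance of the first covariate given the others is $\Sigma_{1|-1}=1/(\Sigma^{-1})_{11}$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|f\|_{\mathcal I}=\sup_{\mathcal I}|f|$. With $\Phi$ the standard normal distribution function,
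$$G(\alpha,u)=2-\Phi\big(\Phi^{-1}(1-\alpha/2)+u\big)-\Phi\big(\Phi^{-1}(1-\alpha/2)-u\big)$$
is the power of the two-sided $z$-test against a shift $u$. Finally,
$$r=\sqrt{\min(s,n)/n}.$$
Constants $c,C$ do not depend on $n$. "With high probability" means with probability tending to one. All probabilistic statements about estimators are uniform over the parameter space.

## 2 Minimax formulation

### 2.1 Tests with guaranteed power

Fix $\alpha\in(0,1)$, $K>1$ and $v\in[1/K,1)$. The parameter space is $\Theta\times\mathcal C$, where
$$\Theta=\{\theta:\|\theta\|_0\le s,\ \|\theta\|\le1\},\qquad \mathcal C=\{\Sigma:K^{-1}I\preceq\Sigma\preceq I,\ \Sigma_{1|-1}\ge v\}.$$
For $v=1/K$ the last constraint is automatic.

**Definition 2.1.** The *minimax power* is
$$1-\beta^{\rm opt}(\alpha;\mu)=\sup_T\ \inf\big\{\mathbb P_{\theta,\Sigma}(T=1):(\theta,\Sigma)\in\Theta\times\mathcal C,\ |\theta_1|\ge\mu\big\}.$$
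The supremum is over possibly randomized tests $T(y,X)$ such that $\mathbb P_{\theta,\Sigma}(T=1)\le\alpha$ for all $(\theta,\Sigma)\in\Theta\times\mathcal C$ with $\theta_1=0$. An empty infimum equals one.

**Definition 2.2.** A sequence of instances $(n,N,p,s)$ is *converging* if $n,p\to\infty$, $1\le s\le p$, $\log(mp)=O(\log n)$, and $p/m\to\gamma\in[0,\infty]$.

**Remark 2.3.** We will use three elementary facts.

1. The minimax power is at least $\alpha$, by randomization.
2. It cannot decrease when $p$ and $s$ are reduced. Indeed, one can always append independent $\mathsf N(0,1)$ covariates with zero coefficients.
3. If $\sqrt n\,\mu\to h\in[0,\infty)$, its limit superior is at most $G(\alpha,h\sqrt v)$. This is the oracle bound of [1], obtained from the submodel $\Sigma={\rm diag}(v,1,\dots,1)$, $\theta\in\{0,\pm\mu e_1\}$.

### 2.2 Upper bound on the minimax power

For $\gamma\in(0,\infty)$ put
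$$z_\pm=(\sqrt\gamma\pm1)^2,\qquad\lambda_*=\frac{\gamma}{K-1}-\frac1K .\tag{2}$$
The bound involves rational functions of the form
$$f(z)=\sum_{j=1}^Ja_j\frac{\lambda_j}{z+\lambda_j},\qquad a_j\in\mathbb R,\qquad f(0)=\sum_{j=1}^Ja_j=1.\tag{3}$$

**Theorem 2.4.** *Consider a converging sequence with $s\to\infty$ and $\gamma\in(0,\infty)\setminus\{1\}$. Fix $\lambda_0>\max(\lambda_*,0)$. Fix a compact interval $\mathcal I\subset(0,\infty)$ whose interior contains $[z_-,z_+]$ if $\gamma>1$, and $[z_-/K,z_+]$ if $\gamma<1$.*

*For each $n$, let $f$ be as in (3), with $J=O(\log n)$, all $\lambda_j\ge\lambda_0$, and $\|f\|_{\mathcal I}\le1$. Suppose that, for some constants $\eta\in(0,1)$ and $u_0\ge0$,*
$$\mu\le n^{-3\eta}\,r\,\min\Big\{\sqrt{s/m},\ \frac1{\|a\|_1}\Big\},\tag{4}$$
$$\limsup\ vn\mu^2\big\{(1-\gamma)_++\|f\|_{\mathcal I}^2\big\}\le u_0^2.\tag{5}$$
*Then $\limsup\,(1-\beta^{\rm opt}(\alpha;\mu))\le G(\alpha,u_0)$.*

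### 2.3 Proof outline

Consider the following combination of ridge regressions of $\tilde x$ on $Z$:
$$g(X)=\sum_ja_j(Z^{\mathsf T}Z+m\lambda_jI)^{-1}Z^{\mathsf T}\tilde x,\qquad\text{so that}\qquad\tilde x-Zg(X)=f(M)\tilde x.\tag{6}$$
If we could take $\theta=\theta_1\cdot(1,-g(X))$, the signal in $y$ would be $\theta_1(f(M)\tilde x)_L$, and the theorem would follow. But this vector is dense, and it depends on the design.

The dependence on the design will be produced by a joint prior on $\Sigma$ and a sparse vector $u\in\mathbb R^d$. Let $\pi_1$ be the uniform law on $[-1,1]$. For $\varepsilon\in(0,1]$ and $t\in\mathbb R$, define the probability measures
$$\pi=(1-\varepsilon)\delta_0+\varepsilon\pi_1,\qquad\pi^t(du)\propto e^{tu}\pi(du).$$
In the setting of Theorem 2.4 we take
$$\varepsilon=\frac s{4d},\qquad\Delta=\frac{\mu n^{2\eta}}r,\qquad t(X)=\frac{m\Delta}{\sqrt s}\,g(X).$$
Condition (4) becomes
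$$\Delta\|a\|_1\le n^{-\eta},\qquad\Delta\le n^{-\eta}\sqrt{s/m}.\tag{7}$$

**Lemma 2.5.** *Under the assumptions of Theorem 2.4, there is a law for $(u,\Sigma)$, with $u\in[-1,1]^d$ and $\|u\|_0\le s/2$, that has the following properties. Given $(u,\Sigma)$, let $X$ have i.i.d. $\mathsf N(0,\Sigma)$ rows.*

*(i) $\Sigma^{-1}=I+\bar B\bar B^{\mathsf T}$, where $\bar B$ has $o(m)$ columns and a deterministic first row of norm $o(1)$. For some constant $K'<K$, we have $\Sigma^{-1}\preceq K'I$ with high probability.*

*(ii) With high probability, the nonzero eigenvalues of $M$ lie in $\mathcal I$ and $\|t(X)\|_\infty\le n^{-\eta/2}$.*

*(iii) The law of $(X,u)$ changes by $o(1)$ in total variation if the conditional law of $u$ given $X$ is replaced by $\bigotimes_{i=1}^d\pi^{t_i(X)}$.*

The product form in (iii) is the main point. Correlating $\Sigma$ with $u$ normally creates a quadratic interaction among the $u_i$ in the posterior. We cancel this interaction with many further hidden directions, weighted by cosines.

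The second lemma converts a small tilt of a sparse variable into an apparent translation. Let $\tau^t$ denote a random variable that is zero with probability $\pi^t(\{0\})$ and has law $\pi_1$ otherwise.

**Lemma 2.6.** *For each integer $k_0\ge1$ there is a constant $C$ with the following property. For every $\varepsilon\in(0,1]$ and $|\varrho|\le1/C$, there is a Markov kernel on $[-1,1]$ that maps $0$ to $0$ and, for every $|t|\le1$, maps $\pi^t$ to the law of a variable $\vartheta$ satisfying*
$$\big|\mathbb E\vartheta^l-\mathbb E(\tau^t+\varepsilon\varrho t)^l\big|\le C|t|^{k_0+1},\qquad0\le l\le k_0 .$$

The kernel does not depend on $t$, so applying it to the entries of $u$ gives a legitimate prior on sparse vectors. Seen through Gaussian noise, such a vector looks like a multiple of $g(X)$ plus a term that carries no information about $\theta_1$.

## 3 Hypothesis testing at the parametric scale

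### 3.1 Hypothesis testing procedure

We need a pilot estimator $\hat\theta$, computed from $n_0$ labeled examples. The following fact is from [21, Sections 4 and 8]. There are constants depending only on $K$ such that, if $n_0\ge Cs\log(2ep/s)$, the Lasso with penalty level $C\sqrt{\log(2ep/s)/n_0}$ has $\ell_2$ error at most $C\sqrt{s\log(2ep/s)/n_0}$ with high probability.

Let $\hat\theta$ be the Euclidean projection of this Lasso estimate onto $\Theta$. Set $\hat\theta=0$ if $n_0$ is smaller than required. In both cases $\delta=\theta-\hat\theta$ satisfies $\|\delta\|\le2$, $\|\delta\|_1\le\sqrt{2s}\,\|\delta\|$, and, with high probability,
$$\|\delta\|\le C\sqrt{s\log(2ep/s)/n_0}.\tag{8}$$

---

**Table 1: Debiasing with the pooled design**

**Input:** pilot size $n_0=o(n)$, tolerance $\chi\ge0$, level $\alpha$.

1. Compute $\hat\theta$ from $n_0$ labeled examples and remove these examples. The remaining design $X$ has $m'=m-n_0$ rows, of which $n'=n-n_0$ are labeled.
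2. Let $\xi\in\mathbb R^{m'}$ minimize $\|\xi\|$ subject to $\|X^{\mathsf T}\xi/m'-e_1\|_\infty\le\chi$. If this is infeasible, accept $H_0$.
3. Let $\hat\theta_1^u=\hat\theta_1+\langle\xi_L,\,y-X_L\hat\theta\rangle/n'$.
4. Reject $H_0$ if the p-value $2\{1-\Phi(n'|\hat\theta^u_1|/\|\xi_L\|)\}$ is at most $\alpha$.

---

We use two versions. The *exact* version has $\chi=0$ and is used when $\gamma<1$. The *approximate* version has $\chi=C\sqrt{\log(np)/m}$, with $C=C(K)$ large. If $N=n_0=0$, the exact version is the least squares $z$-test.

### 3.2 Asymptotic analysis

**Theorem 3.1.** *Consider a converging sequence with $s\log(ep/s)=o(n)$, and let $\mu=h/\sqrt n$ for a fixed $h>0$.*

*(a) If $s\log n=o(\sqrt m)$, then $1-\beta^{\rm opt}(\alpha;\mu)\to G(\alpha,h\sqrt v)$.*

*(b) If $s\ge m^{1/2+c}$ for some $c>0$, then*
$$1-\beta^{\rm opt}(\alpha;\mu)\ \longrightarrow\ G\Big(\alpha,\ h\sqrt{v\,(1-\gamma)_+}\Big).\tag{9}$$

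*The approximate version of Table 1 attains the limit in (a), and the exact version attains (9) when $\gamma<1$. If $N=0$, part (b) holds without the assumption $s\log(ep/s)=o(n)$, and least squares attains the limit when $\gamma<1$.*

Part (a) is in essence known and is included for comparison. Part (b) says that the effective sample size drops from $n$ to $n(1-p/m)_+$ as $s$ passes $\sqrt m$.

The limit (9) does not depend on $K$. Thus knowing $\Sigma$ to within any fixed relative error, however small, does not prevent this loss.

**Corollary 3.2.** *Consider a converging sequence in which $s/p$ and $n/p$ have positive finite limits, and fix $1-\beta\in(\alpha,1)$. There is a constant $h$ such that $\liminf\,(1-\beta^{\rm opt}(\alpha;h/\sqrt n))\ge1-\beta$ if and only if $\gamma<1$. For $\gamma\ge1$, the minimax power tends to $\alpha$ for every $h$.*

## 4 Hypothesis testing with few feature vectors

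### 4.1 The exponent

Let $E=[-\bar\lambda,-\lambda_0]$ and $\mathcal I=[z_0,z_1]$, where $0<\lambda_0<\bar\lambda\le\infty$ and $0<z_0<z_1<\infty$. With $Q(z)=(1+z/\bar\lambda)(z+\lambda_0)(z_0-z)(z_1-z)$, define
$$\omega(E,\mathcal I)=\int_{-\lambda_0}^0\frac{dz}{\sqrt{Q(z)}}\bigg/\int_{-\lambda_0}^{z_0}\frac{dz}{\sqrt{Q(z)}}\ \in(0,1).\tag{10}$$
This is the harmonic measure of $\mathcal I$ at the origin, in the complement of $E\cup\mathcal I$. It is continuous in the four endpoints, also at $\bar\lambda=\infty$.

With the notation (2), set
$$\omega(\gamma)=\omega\big([-\infty,-\lambda_*],[z_-,z_+]\big)\qquad\text{for }1<\gamma<\infty,$$
and set $\omega(\gamma)=1$ for $\gamma\le1$ and $\omega(\infty)=0$. This function is continuous on $[0,\infty]$. At $\gamma=1$ this holds because $z_-\to0$. As $\gamma\to\infty$, after rescaling $z$ by $\gamma$, the numerator in (10) stays bounded while the denominator diverges, because $z_-/\gamma$ and $z_+/\gamma$ merge.

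For example, $\omega(2)\approx0.78$ when $K=2$, and $\omega(2)\approx0.44$ when $K=10$.

The exponent enters through two extremal problems. The first is used for the estimator and the second for the prior.

**Lemma 4.1.** *Let $\omega'=\omega(E,\mathcal I)$. There is $C=C(E,\mathcal I)$ such that the following hold for all $T\ge1$.*

*(a) There is a function $F$, analytic on the Riemann sphere minus $\mathcal I$ and real on the real axis, with $F(0)=1$, $|F|\le CT^{-\omega'}$ on $E$, and $|F|\le CT^{1-\omega'}$ everywhere.*

*(b) If $\bar\lambda<\infty$, there is $f$ of the form (3) with $J\le C(1+\log T)$, $\lambda_j\in[\lambda_0,\bar\lambda]$, $\|a\|_1\le CT^{\omega'}$, and $\|f\|_{\mathcal I}\le CT^{\omega'-1}$.*

### 4.2 Hypothesis testing procedure

Suppose $1\le\gamma<\infty$, and fix $\gamma'>\gamma$. Let $E,\mathcal I$ be the intervals that define $\omega(\gamma')$. The map
$$z(x)=1+\gamma'-x-\gamma'/x$$
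sends the disk $|x|<\sqrt{\gamma'}$ conformally onto the complement of $\mathcal I$. It sends $1$ to $0$, and $[0,1-1/K]$ onto $E$. Take $F$ from Lemma 4.1(a) with $T=r\sqrt n$, and expand
$$\frac{1-F(z(x))}{1-x}=\sum_{k\ge0}h_kx^k.\tag{11}$$
Given feature vectors $x_1,\dots,x_{m'}$, let $U_k$ be the average of
$$(I-x_{i_1}x_{i_1}^{\mathsf T})\cdots(I-x_{i_k}x_{i_k}^{\mathsf T})$$
over all ordered $k$-tuples of distinct indices, with $U_0=I$. Then $\mathbb EU_k=(I-\Sigma)^k$.

---

**Table 2: Higher-order debiasing**

**Input:** $\gamma'$, degree $k_{\max}=\lceil C\log n\rceil$ with $C$ large, separation $\mu$.

1. Compute $\hat\theta$ from $n_0=\lfloor n/\log n\rfloor$ labeled examples.
2. From $n_0$ other labeled examples, compute $\hat b=n_0^{-1}\sum_ix_i(y_i-\langle x_i,\hat\theta\rangle)$.
3. From the remaining $m-2n_0$ feature vectors, compute $\hat q=\sum_{k\le k_{\max}}h_kU_ke_1$.
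4. Let $\hat\theta_1^u=\hat\theta_1+\langle\hat q,\hat b\rangle$, and reject $H_0$ if $|\hat\theta_1^u|\ge\mu/2$.

---

Appendix B gives a randomized polynomial-time version of step 3 with the same guarantee.

### 4.3 Asymptotic analysis

**Theorem 4.2.** *Consider any converging sequence. Let $\omega=\omega(\gamma)$ and*
$$\mu_*=\max\Big\{n^{-1/2},\ \min\big\{r\sqrt{s/m},\ \ r^{1-\omega}n^{-\omega/2}\big\}\Big\}.\tag{12}$$
*Then, for every $\eta>0$,*
$$1-\beta^{\rm opt}(\alpha;n^{\eta}\mu_*)\to1,\qquad1-\beta^{\rm opt}(\alpha;n^{-\eta}\mu_*)\to\alpha.$$
*Moreover, $\theta_1$ can be estimated with error $O_P(n^\eta\mu_*)$.*

For $s\le n$ and $\gamma>1$, formula (12) reads as follows.

| Sparsity | Threshold $\mu_*$ | Estimator |
|---|---|---|
| $s\le\sqrt m$ | $1/\sqrt n$ | Table 1, approximate |
| $\sqrt m\le s\le m^{1/(1+\omega)}$ | $s/\sqrt{nm}$ | Table 1, approximate |
| $s> m^{1/(1+\omega)}$ | $s^{(1-\omega)/2}/\sqrt n$ | Table 2 |

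Hence, for $s\le n$, the threshold is $n^{-1/2+o(1)}$ if and only if $\gamma\le1$ or $m\ge s^{2-o(1)}$.

## 5 Discussion

### 5.1 Comparison with known covariance

Take the regime of [1], with $s$ and $n$ proportional to $p$, $\lim p/n>1$, and $N=0$. If $\Sigma=I$ is known and $s/p$ is small, the detection threshold is of order $n^{-1/2}$. If $\Sigma$ is unknown, Theorem 4.2 gives $n^{-\omega/2+o(1)}$ with $\omega<1$. This is also the threshold with no sparsity at all, so setting any fixed fraction of the coefficients to zero leaves the exponent unchanged.

There is no conflict with the good performance of a plug-in covariance estimate in the simulations of [1]. Those simulations use a sparse $\Sigma$ and average the errors over coordinates. Our least favorable covariances are dense and target a single coordinate.

### 5.2 Role of the two sample sizes

For $s\le n$ and given $m$, the number of labels enters (12) only through the factor $n^{-1/2}$. The rest depends on $s$, $p$ and $m$. So, for learning the covariance, an unlabeled example is worth as much as a labeled one.

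When $s\ge m^{1/2+c}$, formula (9) makes the condition $N\gg p$ of [1] quantitative. Retaining a fraction $1-\epsilon$ of the labeled sample size takes $p/\epsilon$ feature vectors, and no method can do with fewer.

### 5.3 Limitations

Theorem 4.2 identifies exponents, not logarithmic factors. Theorem 3.1 leaves open the window $s=m^{1/2+o(1)}$. It also leaves open the exact constant when $N>0$, $\gamma<1$ and $\theta$ cannot be estimated consistently. The procedures are tuned using $s$ and $K$.

## 6 Proofs

### 6.1 Proof of Lemma 2.5

**Step 1: The prior.** Let $k=\lceil mn^{-\eta/2}\rceil$ and $q=J(k+1)$, so that $q\log^2n=o(m)$. Index $\mathbb R^q$ by pairs $(j,\ell)$ with $1\le j\le J$ and $0\le\ell\le k$. Let $\Lambda$ be the diagonal matrix with entry $\lambda_j$ at $(j,\ell)$. Define $c\in\mathbb R^q$ and $c'\in\mathbb R^J$ by
$$c_{j0}=-{\rm sign}(a_j)\sqrt{\Delta|a_j|},\qquad c_{j\ell}=0\quad(\ell\ge1),\qquad c_j'=\frac m{\sqrt s}\sqrt{\Delta|a_j|}.$$
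By (7), $\|c\|^2\le n^{-\eta}$.

For $B\in\mathbb R^{d\times q}$ with columns $b_{j\ell}$, let $\bar B\in\mathbb R^{p\times q}$ be $B$ with the row $c^{\mathsf T}$ placed on top. Set $\Sigma^{-1}=I+\bar B\bar B^{\mathsf T}$.

Write $\cos_+x=\cos(x)\,\mathbb 1\{|x|\le\pi/2\}$, and define on $\mathbb R^q$
$$H(\zeta)=\prod_{j=1}^J\Big[e^{c_j'\zeta_{j0}}\prod_{\ell=1}^k\cos_+\big(c_j'\zeta_{j\ell}/\sqrt k\big)\Big].$$
Let $\bar\pi$ be the restriction of $\pi^{\otimes d}$ to $\{\|u\|_0\le s/2\}$. The prior on $(u,B)$ is the probability measure proportional to
$$\det(I+cc^{\mathsf T}+B^{\mathsf T}B)^{-m/2}\ e^{-\frac m2{\rm tr}(\Lambda B^{\mathsf T}B)}\ H(B^{\mathsf T}u)\ dB\,\bar\pi(du).\tag{13}$$
This measure has finite, positive mass.

**Step 2: Integrating out $B$.** With respect to the standard Gaussian measure, the likelihood of $X$ is
$$\det(I+cc^{\mathsf T}+B^{\mathsf T}B)^{m/2}\exp\Big\{-\frac12\sum_{j,\ell}\|c_{j\ell}\tilde x+Zb_{j\ell}\|^2\Big\}.$$
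In the product with (13) the determinants cancel, and apart from $H$ what remains is Gaussian in $B$. So the law of $(u,X)$ is proportional to
$$\mathbb E_X[H(B^{\mathsf T}u)]\ P_0(dX)\,\bar\pi(du).$$
Here $P_0$ is a finite measure that does not depend on $u$ and is invariant under $Z\mapsto ZO$ for orthogonal $O$. Under $\mathbb E_X$, the columns of $B$ are independent with
$$b_{j\ell}\sim\mathsf N\big(-c_{j\ell}R_jZ^{\mathsf T}\tilde x,\ R_j\big),\qquad R_j=(Z^{\mathsf T}Z+m\lambda_jI)^{-1}.$$

Let $V_j=(c_j')^2u^{\mathsf T}R_ju$. Since $\|u\|^2\le s$ and $\|R_j\|\le1/(m\lambda_0)$, we have $V_j\le mn^{-\eta}/\lambda_0$ for all $X$ and $u$. The exponential factors of $H$ contribute
$$\prod_j\mathbb E_Xe^{c_j'\langle b_{j0},u\rangle}=\exp\Big\{\langle t(X),u\rangle+\frac12\sum_jV_j\Big\}.$$
For $\ell\ge1$, the variable $Y=c_j'\langle b_{j\ell},u\rangle/\sqrt k$ has law $\mathsf N(0,V_j/k)$. Hence
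$$\mathbb E_X\cos Y=e^{-V_j/(2k)},\qquad|\mathbb E_X\cos_+Y-\mathbb E_X\cos Y|\le\mathbb P_X(|Y|>\pi/2)\le2e^{-\lambda_0n^{\eta/2}}.$$
There are polynomially many cosine factors, each with expectation close to one. Together they therefore contribute $(1+o(1))\exp\{-\frac12\sum_jV_j\}$. The terms $V_j$ cancel, and
$$\mathbb E_XH(B^{\mathsf T}u)=(1+o(1))\,e^{\langle t(X),u\rangle}$$
uniformly in $X$ and $u$. Consequently the law of $(u,X)$ is within $o(1)$ in total variation of
$$\tilde P(du,dX)\ \propto\ e^{\langle t(X),u\rangle}P_0(dX)\,\bar\pi(du).\tag{14}$$

**Step 3: The component of $B$ along $u$ is small.** Condition on $u$; the bounds below are uniform in it. Let $\bar u=u/\|u\|$, or any unit vector if $u=0$. Put $\zeta=B^{\mathsf T}\bar u$. Let $B_\perp\in\mathbb R^{(d-1)\times q}$ be the component of $B$ orthogonal to $\bar u$, and let $\Gamma=B_\perp^{\mathsf T}B_\perp$. Thus $B^{\mathsf T}B=\zeta\zeta^{\mathsf T}+\Gamma$.

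Let $\nu_0$ be the probability measure on $\mathbb R^q$ with density proportional to $e^{-m\zeta^{\mathsf T}\Lambda\zeta/2}H(\|u\|\zeta)$. It is a product measure. Since $\cos_+$ is log-concave, it is strongly log-concave with parameter $m\lambda_0$.

Under $\nu_0$, coordinate $(j,0)$ has mean $c_j'\|u\|/(m\lambda_j)$, and the other coordinates have mean zero. Each has variance at most $1/(m\lambda_0)$. Therefore
$$\mathbb E_{\nu_0}\|\zeta\|^2\le\frac{n^{-\eta}}{\lambda_0^2}+\frac q{m\lambda_0}\to0.$$
By Gaussian concentration for strongly log-concave measures [24], $\nu_0(\|\zeta\|>\epsilon)\le e^{-m\lambda_0\epsilon^2/8}$ for each fixed $\epsilon>0$ and large $n$.

Adding $\zeta\zeta^{\mathsf T}$ to $I+cc^{\mathsf T}+\Gamma$ multiplies the determinant by a number in $[1,1+\|\zeta\|^2]$. So the law of $\zeta$ under (13) is $\nu_0$ reweighted by a function with values in $[e^{-m\|\zeta\|^2/2},1]$. By Jensen's inequality the normalizing constant is $e^{-o(m)}$. It follows that $\|\zeta\|\to0$ in probability.

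**Step 4: The largest eigenvalue.** The inequality $\lambda_0>\lambda_*$ says that $(K-1)/K+\lambda_0(K-1)>\gamma$. We can therefore fix $\epsilon>0$ and $0<x_0<x_1<K-1-\epsilon$ so that the increasing function
$$\psi(x)=\frac x{1+\epsilon+x}+\lambda_0x$$
satisfies $\psi(x_0)>\gamma+\epsilon$.

Condition also on $\zeta$, and put $D=I+cc^{\mathsf T}+\zeta\zeta^{\mathsf T}$. By Step 3 we may assume $\|D\|\le1+\epsilon$. The density of $B_\perp$ is proportional to $e^{-m\mathcal V}$, where
$$\mathcal V=\tfrac12\log\det(D+\Gamma)+\tfrac12{\rm tr}(\Lambda\Gamma),\qquad\nabla\mathcal V=B_\perp\big((D+\Gamma)^{-1}+\Lambda\big).$$

Take $i=\lceil\log^2n\rceil$ and the vector field $W=B_\perp\Gamma^i$. Since $(D+\Gamma)^{-1}\succeq((1+\epsilon)I+\Gamma)^{-1}$, we have $\langle W,\nabla\mathcal V\rangle\ge{\rm tr}(\Gamma^i\psi(\Gamma))$. Direct differentiation gives
$${\rm div}\,W=(d-1)\,{\rm tr}\,\Gamma^i+\sum_{l=0}^{i-1}\big({\rm tr}\,\Gamma^{l+1}\,{\rm tr}\,\Gamma^{i-1-l}+{\rm tr}\,\Gamma^i\big)\le\big(d+i(q+1)\big)\,{\rm tr}\,\Gamma^i,$$
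where the last step is Chebyshev's sum inequality.

Put $\gamma_n=(d+i(q+1))/m$, which tends to $\gamma$. Integration by parts gives $m\,\mathbb E\langle W,\nabla\mathcal V\rangle=\mathbb E\,{\rm div}\,W$, and hence
$$\mathbb E\,{\rm tr}\big[\Gamma^i(\psi(\Gamma)-\gamma_nI)\big]\le0.$$
Eigenvalues at most $x_0$ contribute at least $-q\gamma_nx_0^i$ to this trace. For large $n$, each eigenvalue $x>x_0$ contributes at least $\epsilon x^i/2$. Therefore
$$\mathbb P(\|\Gamma\|>x_1)\le\frac{2q\gamma_n}\epsilon\Big(\frac{x_0}{x_1}\Big)^i\to0.$$
Since $\|\Sigma^{-1}\|=\|D+\Gamma\|$, this proves (i) with $K'=1+\epsilon+x_1$.

**Step 5: Proof of (ii).** Recall that the singular values of a standard Gaussian $k_1\times k_2$ matrix, $k_1\ge k_2$, lie within $\sqrt{k_2}+x$ of $\sqrt{k_1}$ with probability at least $1-2e^{-x^2/2}$ [23, Corollary 5.35]. We apply this conditionally on $\Sigma$.

- Since $\Sigma\preceq I$, we have $\|M\|\le z_++o_P(1)$.
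- If $\gamma<1$, part (i) shows that the nonzero eigenvalues of $M$ are at least $z_-/K-o_P(1)$.
- If $\gamma>1$, restrict $Z$ to the orthogonal complement of the columns of $B$. This gives a standard Gaussian matrix with at least $d-q$ columns, so $M\succeq(z_--o_P(1))I$.

This proves the claim about eigenvalues. Next, $\sum_ja_j/(z+\lambda_j)=(1-f(z))/z$, so with high probability
$$\|g(X)\|^2\le\frac{\|\tilde x\|^2}m\,\sup_{z\in\mathcal I}\frac{(1-f(z))^2}z\le C.$$
By (7), this gives $\|t(X)\|^2\le Cmn^{-2\eta}$.

To bound single coordinates we may work under $\tilde P$. Replacing $Z$ by $ZO$ preserves $P_0$ and replaces $t=t(X)$ by $O^{\mathsf T}t$. Hence, given $u$ and $\|t\|$, the vector $t$ has density proportional to $e^{\langle t,u\rangle}$ on its sphere.

Let $\Psi(x)=\mathbb E e^{x\|t\|S}$, where $S$ is a coordinate of a uniform unit vector in $\mathbb R^d$ and $\|t\|$ is held fixed. Integration by parts gives $\mathbb E[Se^{bS}]=\frac b{d-1}\mathbb E[(1-S^2)e^{bS}]$. Thus $0\le(\log\Psi)'(x)\le x\|t\|^2/(d-1)$ for $x\ge0$. As $|u_i|\le1$,
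$$\tilde{\mathbb E}\big[e^{bt_i}\,\big|\,u,\|t\|\big]=\frac{\Psi(\|u+be_i\|)}{\Psi(\|u\|)}\le\exp\Big\{\frac{\|t\|^2(2|b|+b^2)}{2(d-1)}\Big\}.$$
For $b=\pm n^\eta$ and $\|t\|^2\le Cmn^{-2\eta}$, the right side is bounded. The conditional probability that $|t_i|>n^{-\eta/2}$ is then at most $Ce^{-n^{\eta/2}}$. A union bound completes (ii).

**Step 6: Proof of (iii).** By (14), the law of $u$ given $X$ under $\tilde P$ is $\bigotimes_i\pi^{t_i}$ conditioned on $\|u\|_0\le s/2$. Suppose $\|t\|_\infty\le n^{-\eta/2}$. Under the product measure, $\|u\|_0$ is then a sum of independent Bernoulli variables with total mean $(1+o(1))s/4$. Since $s\to\infty$, the conditioning event has probability $1-o(1)$, uniformly in such $t$. This proves (iii). ∎

### 6.2 Proof of Lemma 2.6

Let $\phi_1(t)=\int e^{tu}\pi_1(du)$ and $\phi(t)=1-\varepsilon+\varepsilon\phi_1(t)$. For real $t$ we have $\phi(t)\ge1$. For $1\le l\le k_0$, set
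$$F_l(t)=\frac{\phi(t)}\varepsilon\big\{\mathbb E(\tau^t+\varepsilon\varrho t)^l-\mathbb E(\tau^t)^l\big\}=\frac{1-\varepsilon}\varepsilon(\varepsilon\varrho t)^l+\phi_1(t)\int\big\{(x+\varepsilon\varrho t)^l-x^l\big\}\pi_1(dx).$$
This is an entire function of $t$. It is bounded by $C|\varrho|$ on the complex disk $|t|\le2$, uniformly in $\varepsilon$.

Let $P_0,\dots,P_{k_0}$ be the polynomials of degree at most $k_0$ such that $\int P_j(x)x^l\pi_1(dx)=\mathbb 1\{j=l\}$ for $j,l\le k_0$. Define
$$\psi(u,x)=\sum_{l=1}^{k_0}\sum_{j=0}^{k_0}F_l^{(j)}(0)P_j(u)P_l(x).$$
On $[-1,1]^2$ we have $|\psi|\le C|\varrho|\le1$. Also $\int\psi(u,x)\pi_1(dx)=0$. So we may define the kernel as follows: it maps $0$ to $0$, and maps $u\ne0$ to the law $(1+\psi(u,x))\pi_1(dx)$.

For $1\le l\le k_0$,
$$\mathbb E\vartheta^l=\mathbb E(\tau^t)^l+\frac\varepsilon{\phi(t)}\sum_{j=0}^{k_0}F_l^{(j)}(0)\int P_j(u)e^{tu}\pi_1(du).$$
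The integral equals $t^j/j!+O(|t|^{k_0+1})$. Hence the sum is $F_l(t)+O(|t|^{k_0+1})$, which proves the lemma. ∎

### 6.3 Proof of Theorem 2.4

Fix $v'\in(v,1)$ and an integer $k_0$ such that $dn^{-\eta(k_0+1)/2}\to0$. Put $\nu=n^{-\eta}r/\sqrt s$, so that $\nu\le n^{-\eta-1/2}$.

**Three priors.** For $\kappa\in\{-1,0,1\}$, draw $(u,\Sigma)$ as in Lemma 2.5. Apply the kernel of Lemma 2.6 independently to the entries of $u$, with
$$\varrho=-4\kappa\sqrt{v'}\,(d/m)\,n^{-\eta}=o(1),$$
and call the result $\vartheta\in\mathbb R^d$. The parameters are
$$\theta=(\kappa\mu,\ \nu\vartheta),\qquad\Sigma'=S\Sigma S,\qquad S={\rm diag}(\sqrt{v'},1,\dots,1).$$
For large $n$ we have $\theta\in\Theta$, since $\|\theta\|_0\le s/2+1$ and $\|\theta\|\to0$.

Also $\Sigma'\in\mathcal C$ with high probability. Indeed, $\Sigma'\preceq I$ and $\Sigma'_{1|-1}\to v'$. On the event in Lemma 2.5(i), $(\Sigma')^{-1}$ is within $o(1)$ of a block diagonal matrix whose norm is at most $\max(1/v',K')<K$.

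The observed design is $(\sqrt{v'}\tilde x,Z)$, where $X=(\tilde x,Z)$ is as in Lemma 2.5. Its law does not depend on $\kappa$. The response is
$$y=\kappa\mu\sqrt{v'}\,\tilde x_L+\nu Z_L\vartheta+w.$$

**Replacing the sparse vector.** By Lemma 2.5(iii), at a cost $o(1)$ in total variation we may take the $u_i$ to be independent given $X$, with laws $\pi^{t_i}$. With high probability, $\|t\|_\infty\le n^{-\eta/2}$ and all columns of $Z_L$ have norm at most $2\sqrt n$. Fix such an $X$.

Let $\tau_i$ be independent with the law of $\tau^{t_i}$. Replace $\vartheta_i$ by $\tau_i+\varepsilon\varrho t_i$, one coordinate at a time. Convolution contracts total variation. So step $i$ costs at most the distance between the laws of $b\vartheta_i+w_0$ and $b(\tau_i+\varepsilon\varrho t_i)+w_0$, where $w_0\sim\mathsf N(0,1)$ and $b\le2n^{-\eta}$ is $\nu$ times the norm of column $i$ of $Z_L$.

For random variables $A,A'$ in $[-2,2]$, the Hermite expansion of the densities and the Cauchy–Schwarz inequality give
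$$4\,{\rm TV}(bA+w_0,\ bA'+w_0)^2\le\sum_{l\ge1}\frac{b^{2l}}{l!}\big(\mathbb EA^l-\mathbb EA'^l\big)^2 .$$
By Lemma 2.6, the total cost is at most $Cdn^{-\eta(k_0+1)/2}=o(1)$.

Our choices give $\nu\varepsilon\varrho\,t(X)=-\kappa\mu\sqrt{v'}\,g(X)$. By (6), the data are therefore within $o(1)$ in total variation of $X$ together with
$$y'=\kappa\mu\sqrt{v'}\,(f(M)\tilde x)_L+\nu Z_L\tau+w.\tag{15}$$
The law of $(X,\tau)$ does not depend on $\kappa$.

**The size of the shift.** Reveal $(X,\tau)$ to the test. Then (15) is equivalent to one observation from $\mathsf N(\kappa u_X,1)$, where $u_X=\mu\sqrt{v'}\,\|(f(M)\tilde x)_L\|$.

Let $P^\perp$ be the projector onto $\ker M$, whose rank is $(m-d)_+$. By Lemma 2.5(ii), with high probability
$$\|f(M)\tilde x\|^2\le\|P^\perp\tilde x\|^2+\|f\|_{\mathcal I}^2\|\tilde x\|^2.$$
Given $\Sigma$, the two squared norms on the right are chi-squared variables with $(m-d)_+$ and $m$ degrees of freedom, multiplied by factors at most one.

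The law of $X$ is invariant under left multiplication by orthogonal matrices, so $f(M)\tilde x$ has a uniformly random direction. Its labeled part therefore carries a fraction $(1+o_P(1))n/m$ of its squared norm. By (5), for every $u_1>u_0\sqrt{v'/v}$ we have $u_X\le u_1$ with high probability.

**Conclusion.** When $u_X\le u_1$, the observation can be simulated from a $\mathsf N(\kappa u_1,1)$ variable by rescaling it and adding noise. A level-$\alpha$ test rejects with probability at most $\alpha+o(1)$ under the prior $\kappa=0$. By the Neyman–Pearson lemma, its rejection probability averaged over $\kappa=\pm1$ is at most $G(\alpha,u_1)+o(1)$. The priors put mass $1-o(1)$ on the parameter space, so the same bound holds for its worst-case power. Let $v'\downarrow v$ and $u_1\downarrow u_0$. ∎

### 6.4 Analysis of Table 1

**Lemma 6.1.** *Let $\bar\tau^2=1/(v(1-\gamma))$ for the exact version, with $\gamma<1$. Let $\bar\tau^2=1/v$ for the approximate version. In both cases step 2 is feasible with high probability, $1-o_P(1)\le\|\xi_L\|^2/n'\le\bar\tau^2+o_P(1)$, and*
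$$\hat\theta_1^u-\theta_1=\frac{\langle\xi_L,w\rangle}{n'}+O_P\Big(\big(\chi\sqrt s+n^{-1/2}\big)\|\delta\|\Big).\tag{16}$$

*Proof.* In the exact version, $\xi=m'X(X^{\mathsf T}X)^{-1}e_1$. Thus $\|\xi\|^2/m'$ has the law of $m'(\Sigma^{-1})_{11}$ divided by a chi-squared variable with $m'-p+1$ degrees of freedom.

In the approximate version, $X\Sigma^{-1}e_1$ is feasible with high probability, by Bernstein's inequality and a union bound. Its squared norm is $(1+o_P(1))m'(\Sigma^{-1})_{11}$.

In both versions, feasibility gives $\langle\tilde x,\xi\rangle/m'\ge1-\chi$. Hence $1-o_P(1)\le\|\xi\|^2/m'\le\bar\tau^2+o_P(1)$.

The minimizer $\xi$ is unique, so $\xi(OX)=O\xi(X)$ for orthogonal $O$. Given $\delta$ and $X^{\mathsf T}X$, the pair $(\xi,X\delta)$ is therefore a uniformly random rotation of a fixed pair. For a uniform unit vector $e\in\mathbb R^{m'}$, the variable $\|e_L\|^2$ has mean $n'/m'$ and variance at most $2n'/m'^2$. This gives the bounds on $\|\xi_L\|^2/n'$. By polarization it also gives
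$$\frac{\langle\xi_L,X_L\delta\rangle}{n'}-\frac{\langle\xi,X\delta\rangle}{m'}=O_P\Big(\frac{\|\xi\|\,\|X\delta\|}{m'\sqrt{n'}}\Big)=O_P\Big(\frac{\|\delta\|}{\sqrt n}\Big).$$
Finally, $\hat\theta_1^u-\theta_1$ is the sum of this difference, $\langle\xi_L,w\rangle/n'$, and $\langle X^{\mathsf T}\xi/m'-e_1,\delta\rangle$. The last term is at most $\chi\sqrt{2s}\,\|\delta\|$ in absolute value. ∎

### 6.5 Proof of Theorem 3.1 and Corollary 3.2

**Achievability.** Let $n_0/n\to0$ slowly enough that (8) gives $\|\delta\|=o_P(1)$. In case (a), require also that $s\log n/\sqrt{mn_0}=o(n^{-1/2})$. The remainder in (16) is then $o_P(n^{-1/2})$, and
$$\frac{n'\hat\theta_1^u}{\|\xi_L\|}=\frac{n'\theta_1}{\|\xi_L\|}+w_0+o_P(1),$$
where $w_0\sim\mathsf N(0,1)$ is independent of $X$.

The test thus has size $\alpha+o(1)$ and power at least $G(\alpha,h/\bar\tau)-o(1)$. Running it at a level $\alpha'<\alpha$ and letting $\alpha'\uparrow\alpha$ gives the lower bounds on the minimax power. If $N=0$ and $\gamma<1$, take $n_0=0$; the remainder in (16) then vanishes identically, whatever $s$ is. For $\gamma\ge1$ in (b), use Remark 2.3(1).

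**Optimality.** Part (a), and part (b) with $\gamma=0$, follow from Remark 2.3(3). For the remaining cases, we prove that the limit superior of the power is at most the right side of (9) under the sole condition
$$s\min(s,n)\ge m^{1+c}\quad\text{for some }c>0.\tag{17}$$
This condition holds in (b), also in its version for $N=0$.

Let $\gamma\in(0,1)$. Choose $\lambda_0$ and $\mathcal I$ as in Theorem 2.4, and fix $\epsilon\in(0,1)$. Lemma 4.1(b), with a large constant $T$, gives a fixed function $f$ with $\|f\|_{\mathcal I}\le\epsilon$. By (17), both $r\sqrt n$ and $r\sqrt{ns/m}$ grow at least as a positive power of $n$. Hence (4) holds for $\mu=h/\sqrt n$ and small $\eta$. Theorem 2.4 bounds the power by $G\big(\alpha,h\sqrt{v(1-\gamma+\epsilon^2)}\big)$. Let $\epsilon\to0$.

If $\gamma\ge1$, use Remark 2.3(2) to reduce $p$ to $p'=\lfloor\gamma'm\rfloor$ and $s$ to $\min(s,p')$, where $\gamma'<1$. Condition (17) persists, possibly with a smaller $c$. Let $\gamma'\uparrow1$. This proves Theorem 3.1.

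**The corollary.** If $\gamma\ge1$, then $s,n,m$ are all of the same order and (17) holds, so the power tends to $\alpha$. If $\gamma<1$, use the exact version with $n_0=0$. By (16), its error is $O_P(n^{-1/2})$. Rejecting when $|\hat\theta_1^u|\ge h/(2\sqrt n)$ then has the required level and power for large $h$. ∎

### 6.6 Proof of Theorem 4.2

Put $T=r\sqrt n\in[1,\sqrt n]$, so that $r^{1-\omega}n^{-\omega/2}=rT^{-\omega}$. We may assume $\eta<1$.

**Impossibility.** Let $\mu=n^{-\eta}\mu_*$. We may pass to subsequences. If $\sqrt n\,\mu\to0$, Remark 2.3(3) applies. Otherwise we may assume $\sqrt n\,\mu_*\to\infty$. Then $\gamma>1$, $T\to\infty$, $s\to\infty$, and $\mu_*=r\min\{\sqrt{s/m},T^{-\omega}\}$.

Suppose $\gamma<\infty$. By continuity of (10), we can choose $\lambda_0$ and $\mathcal I$ as in Theorem 2.4, and $\bar\lambda<\infty$, so that $\omega'=\omega(E,\mathcal I)$ is within $\eta$ of $\omega$. Then $\mu\le n^{-\eta/2}rT^{-\omega'}$. The function of Lemma 4.1(b) satisfies $\|f\|_{\mathcal I}\to0$ and
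$$\mu\|a\|_1\le Cn^{-\eta/2}r,\qquad\sqrt n\,\mu\|f\|_{\mathcal I}\le Cn^{-\eta/2}.$$
Also $\mu\le n^{-\eta}r\sqrt{s/m}$. Theorem 2.4 applies with $\eta/7$ in place of $\eta$ and with $u_0=0$. The power therefore tends to $G(\alpha,0)=\alpha$.

If $\gamma=\infty$, reduce $p$ to $p'=\lceil\gamma'm\rceil$ and $s$ to $\min(s,p')$, where $\gamma'$ is so large that $\omega(\gamma')\le\eta$. This leaves $r$ unchanged and lowers $\mu_*$ by at most a factor $n^{\eta/2}$. The previous case then applies with $\eta/2$.

**Achievability.** It suffices to find an estimator with error $O_P(n^{\eta/2}\mu_*)$ and to reject when it exceeds $n^\eta\mu_*/2$ in absolute value. Take $n_0=\lfloor n/\log n\rfloor$, so that $\|\delta\|=O_P(r\log n)$ by (8).

By Lemma 6.1, the approximate version of Table 1 has error
$$O_P\big((n^{-1/2}+r\sqrt{s/m})\log^2n\big).$$
It remains to attain $O_P(n^{\eta/2}rT^{-\omega})$, since we can then use whichever estimator has the smaller bound. For $\gamma<1$, the exact version of Table 1 does this. For $\gamma=\infty$, the pilot $\hat\theta_1$ does. For $1\le\gamma<\infty$ we use Table 2 and the following bound, proved in Appendix B.

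**Lemma 6.2.** *Fix $1\le\gamma_1<R^2$ with $R>1$. Suppose $U_k$ is computed from $m$ vectors, with $p\le\gamma_1m$, $\Sigma\preceq I$ and $k\le\sqrt m/4$. Then, for all $b\in\mathbb R^p$,*
$${\rm Var}\langle b,U_ke_1\rangle\le C(R,\gamma_1)\,R^{2k}\|b\|^2/m.$$

Choose $\gamma<\gamma_1<R^2<\gamma'$ such that $\omega'=\omega(\gamma')$ is within $\eta/2$ of $\omega$. The function in (11) is analytic in the disk $|x|<\sqrt{\gamma'}$. By the maximum principle it is bounded there by $CT^{1-\omega'}$. Hence $|h_k|\le CT^{1-\omega'}(\gamma')^{-k/2}$. If the constant in $k_{\max}$ is large, the omitted tail of the series is at most $1/n$ on $[0,1]$.

The spectrum of $I-\Sigma$ lies in $[0,1-1/K]$, where $|F(z(x))|\le CT^{-\omega'}$. So $\bar q=\mathbb E\hat q$ satisfies
$$\|\Sigma\bar q-e_1\|\le CT^{-\omega'},\qquad\|\bar q\|\le C.$$
Lemma 6.2 and the triangle inequality give ${\rm Var}\langle b,\hat q\rangle\le CT^{2(1-\omega')}\|b\|^2/m$ for every fixed $b$.

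Given $\delta$, the vector $\hat b$ has mean $\Sigma\delta$ and covariance at most $(C/n_0)I$. In particular $\mathbb E\|\hat b\|^2\le Cm/n_0$. Moreover $(\delta,\hat b)$ is independent of $\hat q$. Now write
$$\hat\theta_1^u-\theta_1=\langle\hat q-\bar q,\hat b\rangle+\langle\bar q,\hat b-\Sigma\delta\rangle+\langle\Sigma\bar q-e_1,\delta\rangle.$$
The three terms are $O_P(T^{1-\omega'}/\sqrt{n_0})$, $O_P(1/\sqrt{n_0})$ and $O_P(T^{-\omega'}r\log n)$. Their sum is $O_P(rT^{-\omega'}\log n)$, which is $O_P(n^{\eta/2}rT^{-\omega})$. ∎

## Appendix A: Proof of Lemma 4.1

The construction is the classical one for Zolotarev's problem on two intervals [25].

The Schwarz–Christoffel integral $\int dz/\sqrt{Q(z)}$ maps the upper half-plane onto a rectangle, with $E$ and $\mathcal I$ going to opposite sides. Rescale, exponentiate and reflect. This gives a conformal map $\varphi$ from the sphere minus $E\cup\mathcal I$ onto an annulus $\{1<|\zeta|<\rho\}$, with the following properties:

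- $|\varphi|=1$ on $\mathcal I$, and $|\varphi|=\rho$ on $E$;
- $\varphi(\bar z)=\overline{\varphi(z)}$;
- $\varphi(0)=\rho^{1-\omega'}$.

Choose an integer $k\ge0$ with $T\le\rho^k<\rho T$.

**(a)** On the two sides of $E$, the values of $\varphi/\rho$ are conjugate and of modulus one. Hence $(\varphi/\rho)^k+(\rho/\varphi)^k$ extends continuously across $E$, and so analytically. Its modulus is at most $2$ on $E$ and at most $2\rho^k$ everywhere. Its value at $0$ is at least $\rho^{k\omega'}$. Dividing by this value gives $F$.

**(b)** In the same way, $\varphi^k+\varphi^{-k}$ extends across $\mathcal I$. After normalization we obtain $\tilde F$, analytic off $E$, with $\tilde F(0)=1$, $\|\tilde F\|_{\mathcal I}\le CT^{\omega'-1}$, and $|\tilde F|\le CT^{\omega'}$ everywhere. Put
$$f_0(z)=\tilde F(z)\sqrt{\frac{\lambda_0\bar\lambda}{(z+\lambda_0)(z+\bar\lambda)}},$$
using the branch that is analytic off $E$ and equals one at $0$.

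The function $f_0$ vanishes at infinity and has integrable, conjugate boundary values on the two sides of $E$. Collapsing the contour in Cauchy's formula onto $E$ gives
$$f_0(z)=\int_{\lambda_0}^{\bar\lambda}\frac\lambda{z+\lambda}\,\sigma(d\lambda),$$
where $\sigma$ is a real signed measure of total variation at most $CT^{\omega'}$.

By Carathéodory's theorem, the positive and negative parts of $\sigma$ can each be replaced by a positive measure with at most $l+1$ atoms in $[\lambda_0,\bar\lambda]$ and the same moments of orders $0,\dots,l$. Expand $1/(z+\lambda)$ in powers of $\bar\lambda-\lambda$. This shows that, for every $z\ge0$, the function $\lambda\mapsto\lambda/(z+\lambda)$ is within $(1-\lambda_0/\bar\lambda)^l$ of a polynomial of degree $l$ on $[\lambda_0,\bar\lambda]$.

For some $l\le C(1+\log T)$, the replacement therefore changes $f_0$ by at most $1/(2T)$ on $[0,\infty)$. Dividing the resulting function by its value at $0$ gives $f$. ∎

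## Appendix B: Proof of Lemma 6.2

Assume $\|b\|=1$. Write $I-x_ix_i^{\mathsf T}=A+D_i$, where $A=I-\Sigma$ and $D_i=\Sigma-x_ix_i^{\mathsf T}$. Define
$$g_j(x_1,\dots,x_j)=\sum_{r_0+\dots+r_j=k-j}b^{\mathsf T}A^{r_0}D_1A^{r_1}\cdots D_jA^{r_j}e_1.$$
Then $\langle b,U_ke_1\rangle$ is the sum over $0\le j\le k$ of the average of $g_j$ over ordered $j$-tuples of distinct indices. Terms with different index sets are uncorrelated. With $(m)_j=m(m-1)\cdots(m-j+1)$, this gives
$${\rm Var}\langle b,U_ke_1\rangle=\sum_{j=1}^k\frac1{(m)_j}\sum_{\varsigma\in S_j}\mathbb E\big[g_j(x_1,\dots,x_j)\,g_j(x_{\varsigma(1)},\dots,x_{\varsigma(j)})\big].\tag{18}$$

**Reduction to counting.** Work in an eigenbasis of $\Sigma$, with eigenvalues $\sigma_a\in[0,1]$, and let $b'$ denote $e_1$ in this basis. Then $D_i(a,a')=\sqrt{\sigma_a\sigma_{a'}}\,N_i(a,a')$, where the $N_i$ are independent and centered, and
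$$\mathbb E\,N_i(a,a')N_i(c,c')=\delta_{ac}\delta_{a'c'}+\delta_{ac'}\delta_{a'c}.\tag{19}$$
Thus $g_j$ is a sum over paths $(a_0,\dots,a_j)$ of $b_{a_0}b'_{a_j}\prod_lN_l(a_{l-1},a_l)$, with the nonnegative weight
$$\sqrt{\sigma_{a_0}\sigma_{a_j}}\prod_{0<l<j}\sigma_{a_l}\sum_{r_0+\dots+r_j=k-j}\ \prod_{l=0}^j(1-\sigma_{a_l})^{r_l}.$$
The inner sum is at most $R^{k-j}\prod_l\{1-(1-\sigma_{a_l})/R\}^{-1}$. Since $\sigma\le1-(1-\sigma)/R$ on $[0,1]$, the weight is at most $R^{k-j}R^2/(R-1)^2$.

**Counting gluings.** By (19), each term of (18) splits into $2^j$ terms. In each of them, the edges of two paths of length $j$ are glued in pairs according to a signed permutation.

Link two vertices when a glued pair of edges identifies them. Each interior vertex has two links and each of the four endpoints has one. So the vertices form cycles, which alternate between the two paths, and two open chains. Summing over indices gives a factor $p\le\gamma_1m$ for each cycle. By Cauchy–Schwarz, each chain gives a factor at most one, even with $b,b'$ replaced by their entrywise absolute values.

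Call an interior vertex of the first path *broken* if it is not in a cycle of length two. Suppose $t$ vertices are broken. Each longer cycle contains at least two of them, so there are at most $j-1-t/2$ cycles. The broken vertices cut the first path into $t+1$ segments, and the second path is a concatenation of these segments in some order and orientation. Hence there are at most $\binom{j-1}t(t+1)!\,2^{t+1}$ such gluings.

The total over all gluings is therefore at most
$$2(\gamma_1m)^{j-1}\sum_{t\ge0}(t+1)\Big(\frac{2j}{\sqrt{\gamma_1m}}\Big)^t\le8(\gamma_1m)^{j-1}.$$
Since $(m)_j\ge m^j/2$, the variance (18) is at most
$$\frac Cm\sum_{j=1}^kR^{2(k-j)}\gamma_1^{j-1}\le\frac{C'R^{2k}}m.\qquad∎$$

**Computation.** Color coding [22] gives a polynomial-time substitute for $U_ke_1$. Choose at random $k$ disjoint groups of $\lfloor m/k\rfloor$ rows, with empirical covariances $S_1,\dots,S_k$. Average $(I-S_{\varsigma(1)})\cdots(I-S_{\varsigma(k)})e_1$ over all orderings $\varsigma$. Dynamic programming over subsets does this with $k2^k$ matrix–vector products.

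Given the data, the result has mean $U_ke_1$. Its $j$-th Hoeffding component averages the same kernel as that of $U_ke_1$, but only over $j$-sets that meet each group at most once. These form a fraction at least $e^{-k}/2$ of all $j$-sets, so the variance grows by a factor at most $2e^k$. Averaging $\lceil e^k\rceil$ independent choices of groups brings this factor down to $3$. For $k=O(\log n)$ the total cost is polynomial in $n$.
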